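# Publishing Naive Bayesian Classifiers without Accuracy Loss: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mozafari and Zaniolo showed that the counts of any Naive Bayesian Classifier (NBC) with nonempty classes can be replaced by the counts of a synthetic database that ranks the classes identically and causes no privacy breach. Their attacker has a uniform prior and averages over all databases consistent with the published counts. We give a short, self-contained proof of this theorem, with ties and zero counts included. We express the ranking by an additive integer score, and take the database in which the multiplicity of each row is its score plus one large constant. A first-order expansion proves that the classifier is unchanged, and one application of Jensen's inequality proves privacy. Computing the new counts takes linearly many arithmetic operations and finite-precision logarithms. Their sufficient condition for known, strictly positive, non-uniform class priors follows as a corollary, under a weaker hypothesis.

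## 1. INTRODUCTION

An NBC is determined by how often each attribute value occurs with each class label. When the label is sensitive, these counts can reveal much about a person in the training data. The user of the classifier, however, needs only the order of the class scores. Mozafari and Zaniolo [5] used this difference to obtain privacy at no cost in accuracy.

**A small example.** Consider the database of [5, Figure 1(a)], which predicts a salary (50K or 70K) from an address (W or P) and an age (30 or 40). An attacker, Bob, knows that Alice has attributes ⟨W, 40⟩. From the true counts he infers that she earns 70K with probability 88%. Suppose we publish instead the counts of a synthetic table with the multiplicities below. Each cell lists 70K first and 50K second.

| Attributes | Original NBC scores | Synthetic multiplicities | New NBC scores |
|---|---|---|---|
| W, 40 | 3.2, 0.5 | 102, 99 | 102.01, 99 |
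| W, 30 | 0.8, 0.5 | 100, 99 | 99.99, 99 |
| P, 40 | 0.8, 0.5 | 100, 99 | 99.99, 99 |
| P, 30 | 0.2, 0.5 | 98, 99 | 98.01, 99 |

The new scores almost equal the multiplicities, and all four predictions are preserved. Bob's belief now lies between 50% and 51%, by Lemma 2 below. Our proof shows that such a table always exists.

**Problem statement.** Given the counts of an NBC and a privacy level, we seek the counts of an actual table that meets this level and gives the same complete ranking of the classes on every input.

**Attack model.** We use the model of [5]. Bob knows some of Alice's attributes, takes the published counts at face value, and averages over the tables that have these counts. All privacy claims in this paper refer to this model.

**Contributions.** The construction in [5] has four steps. It removes zeros, takes high roots of the counts and rounds them to rationals, repairs the marginal sums, and clears denominators. Each step must preserve the ranking, and the repair weakens the bound on the ratios of counts. Privacy is derived through three successive sufficient conditions, and several proofs are deferred to a technical report.

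Our proof is simpler in three ways.

1. We write down a table directly, so its counts are integral and consistent from the start. Nothing needs repair.
2. A single inequality bounds Bob's posterior in terms of the NBC scores.
3. Non-uniform priors need no second algorithm, and no splitting or merging of labels.

We use the definitions of [5] and none of its lemmas.

**Overview of the paper.** Section 2 discusses earlier work, and Sections 3 and 4 give the definitions. Section 5 bounds the posterior. Section 6 states and proves the main theorem, Section 7 treats non-uniform priors, and Section 8 concludes.

## 2. RELATED WORK

**Publishing NBCs.** The main theorem is due to Mozafari and Zaniolo [5], and theirs is the only earlier proof we know. We keep their plan of making all counts nearly equal across classes. Our Step 1 also adapts three of their ideas: integrality separates unequal scores, rounding can favor the class that wins a tie, and zeros can be replaced in order of class precedence. We carry these out together on integer weights.

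**Additive forms of NBCs.** It is classical that logarithms make an NBC additive. Peot [6] studies the resulting geometry and credits the observation to Minsky. Chan and Darwiche [1] determine which changes to one probability table leave a binary classifier unchanged. Varando, Bielza and Larrañaga [8] characterize the decision functions that NBCs with real parameters can represent. Our Step 2 is a representation result of this kind for nearly uniform integer tables.

**Privacy breach.** Breaches and amplification were introduced by Evfimievski, Gehrke and Srikant [3], and Lemma 1 is their odds argument. Averaging uniformly over consistent tables is the standard random-worlds assumption; see, for example, [4].

**Sums of indicators.** Lemma 2 conditions on one indicator and applies Jensen's inequality to the reciprocal of the sum. This is the device behind the conditional expectation inequality in Ross [7], and it is closely related to de Caen's bound on the probability of a union [2].

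## 3. NOTATIONS

A table $T$ is a list of $s$ rows from $\Omega\times C$, with repetitions allowed. Here $\Omega=A_1\times\cdots\times A_n$ is a product of finite attribute domains, and $C=\{1,\dots,m\}$, with $m\ge2$, is the set of sensitive class labels.

Let $P_c$ count the rows with label $c$, and let $N^i_{t,c}$ count those among them whose $i$-th attribute is $t$. The pair $(P,N)$ is the *viewset* of $T$, and its size is $O(m\sum_i|A_i|)$. As in [5], every $P_c$ is positive, while $N^i_{t,c}$ may be zero.

The NBC score of class $c$ at $\tau=(t_1,\dots,t_n)\in\Omega$ is

$$X_{\tau,c}=P_c\prod_{i=1}^n\frac{N^i_{t_i,c}}{P_c}.\tag{1}$$

Ties are won by the larger label. We therefore write $c\prec_\tau c'$ if $X_{\tau,c}<X_{\tau,c'}$, or if the two scores are equal and $c<c'$. The symbols $\mathbb P,\mathbb N,\mathbb X$ denote the counts and scores of the synthetic table.

**DEFINITION 1 (NBC-EQUIVALENCE).** *Two viewsets are NBC-equivalent if they induce the same total order $\prec_\tau$ for every $\tau\in\Omega$.*

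## 4. PRIVACY BREACHES AND AMPLIFICATION

A *quasi-identifier* is a nonempty set $I$ of attributes whose values $I_0=(t_i)_{i\in I}$ for Alice are known to Bob. A row *matches* if it has these values. In a table $d$, let $K_c(d)$ count the matching rows with label $c$, and put $K=\sum_cK_c$. Given $d$, Bob assigns probability $K_c/K$ to Alice having label $c$.

Under the uniform prior, all tables of a given size with $K\ge1$ are equally likely. By symmetry, each label then has prior probability $1/m$, whatever the size. After publication, Bob restricts attention to the set $S$ of tables that have $K\ge1$ and the published viewset. His posterior is

$$p_c=\frac1{|S|}\sum_{d\in S}\frac{K_c(d)}{K(d)}.\tag{2}$$

We only publish positive counts, so $S$ is nonempty. A property $Q\subseteq C$ has prior $\mathbf P_1=|Q|/m$ and posterior $\mathbf P_2=\sum_{c\in Q}p_c$.

**DEFINITION 2 (BREACH, SAFETY).** *For $0<L_1<L_2<1$, an upward breach is the event $\mathbf P_1<L_1<L_2<\mathbf P_2$, and a downward breach is the event $\mathbf P_2<L_1<L_2<\mathbf P_1$. For $\rho>1$, a viewset is $\rho$-safe if $p_c<\rho\,p_{c'}$ for all $I,I_0,c,c'$.*

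Thus $\rho$-safety is the amplification condition (8) of [5], imposed on all quasi-identifiers.

**LEMMA 1.** *Under the uniform prior, a $\rho$-safe viewset causes no breach, for any quasi-identifier and any property, whenever*

$$\rho\le\frac{L_2}{L_1}\cdot\frac{1-L_1}{1-L_2}.\tag{3}$$

PROOF. If $Q$ is empty or all of $C$, then $\mathbf P_1=\mathbf P_2$. Otherwise, the posterior odds of $Q$ divided by its prior odds equal the mean of $p_c$ over $Q$ divided by the mean over $C\setminus Q$. This quotient lies between $1/\rho$ and $\rho$. In a breach, the quotient or its reciprocal would exceed the right side of (3). □

The right side of (3) exceeds 1, so every pair $L_1,L_2$ is covered by some rational $\rho>1$. Condition (7) of [5] has $\rho(1+\rho(m-1))/(\rho+m-1)$ on the left. That quantity is at least $\rho$, so (3) covers every pair covered there.

## 5. A SAFETY CONDITION FROM NBC SCORES

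The average (2) runs over a very large set of tables, but the scores alone give a good lower bound for it. Lower bounds are enough because the $p_c$ sum to 1.

**LEMMA 2.** *Fix a viewset with positive counts and a quasi-identifier value $I_0$. Let $\mu_c$ be the sum of $X_{\tau,c}$ over all $\tau$ that extend $I_0$, and let $\mu=\sum_c\mu_c$. Then*

$$p_c\ge\frac{\mu_c}{1+\mu}.$$

*In particular, if all scores lie in $[a,b]$ with $a>0$, then $p_c\ge a/(1+mb)$.*

PROOF. Draw a table uniformly among all tables with this viewset. Reordering rows does not affect any $K_c$, so we may fix the label column. The entries of each attribute within each class are then arranged uniformly at random, independently for different pairs of attribute and class.

Let $E_j$ be the event that row $j$ matches. If row $j$ has label $c$, then $\Pr[E_j]=\prod_{i\in I}N^i_{t_i,c}/P_c$. Summing (1) over the attributes outside $I$ gives $\mu_c=P_c\Pr[E_j]$. Hence $\mathrm E[K_c]=\mu_c$.

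Conditioning on $E_j$ makes no other row more likely to match. Rows of other classes are independent of $E_j$. For another row of class $c$, each factor $N^i_{t_i,c}/P_c$ becomes $(N^i_{t_i,c}-1)/(P_c-1)$, which is no larger. Therefore $\mathrm E[K\mid E_j]\le1+\mu$.

Sum over the rows $j$ with label $c$, and apply Jensen's inequality to $1/K$:

$$p_c=\frac{\sum_j\Pr[E_j]\;\mathrm E[1/K\mid E_j]}{\Pr[K\ge1]}\ \ge\ \sum_j\frac{\Pr[E_j]}{\mathrm E[K\mid E_j]}\ \ge\ \frac{\mu_c}{1+\mu}.$$

For the last claim, let $g\ge1$ be the number of extensions of $I_0$. Then $p_c\ge ga/(1+gmb)\ge a/(1+mb)$. □

**Remark.** Corollary 4 of [5] infers safety from the condition that corresponding counts of different classes have ratio at most $\rho^{1/n}$. That exponent is not sufficient in general. Take $n=m=2$ and $\rho=4$, and give both attributes the counts $(200,800)$ in class 1 and $(100,1600)$ in class 2. All the ratios in question are at most 2. If $I_0$ consists of the first value of both attributes, then $\mu_1=40$ and $\mu_2=100/17$, so $p_1\ge680/797>0.85$. This is a 0.51-to-0.85 breach, which 4-safety excludes. We therefore prove the ratio condition and safety separately.

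## 6. FROM ANY VIEWSET TO A SAFE ONE

We can now state the main result of [5]. Its algorithm treats an arithmetic operation, or a root taken to the required precision, as one step. We count steps in the same way, with logarithms in place of roots, and we also bound the lengths of the numbers.

**THEOREM 3.** *Given a viewset $(P,N)$ with all $P_c>0$ and a rational $\rho>1$, one can compute in $O(m\sum_i|A_i|)$ steps positive integers $(\mathbb P,\mathbb N)$ that form the viewset of a table and have the following properties.*

*a. Equivalence: $(\mathbb P,\mathbb N)$ is NBC-equivalent to $(P,N)$.*

*b. Bounded ratios: all ratios $\mathbb P_c/\mathbb P_{c'}$ and $\mathbb N^i_{t,c}/\mathbb N^i_{t,c'}$ are at most $\rho^{1/n}$.*

*c. Privacy: $(\mathbb P,\mathbb N)$ is $\rho$-safe. Under the uniform prior, it causes no breach for any $L_1,L_2$ satisfying (3).*

*Each output count has $O\big(n\log s+m\log(2n)+\log|\Omega|+\log\frac{\rho}{\rho-1}\big)$ bits, and that many bits of precision suffice for the logarithms.*

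Step 1 turns the classifier into integer weights, and Step 2 turns the weights into a table.

### 6.1 Step 1: Integer weights

Put $\lambda=2ms^{2n}$. For each positive count $N^i_{t,c}$, choose an integer $w^i_{t,c}$ at distance less than 1 from

$$\lambda\big(n\ln N^i_{t,c}-(n-1)\ln P_c\big)+2c.\tag{4}$$

It suffices to evaluate (4) with error below $1/2$ and round. The term $2c$ will break ties.

Let $B$ be one more than the largest absolute value of these weights, and put $Z_c=B(2n)^{m+1-c}$ for $1\le c\le m+1$. For each zero count, set $w^i_{t,c}=-Z_c$. Finally, write

$$W_{\tau,c}=\sum_{i=1}^n w^i_{t_i,c}.$$

**STATEMENT 4 (THE WEIGHTS GIVE THE RANKING).** *If $c\prec_\tau c'$, then $W_{\tau,c}<W_{\tau,c'}$.*

PROOF. Suppose first that $X_{\tau,c}>0$, so that $X_{\tau,c'}>0$ too. Summing (4) over $i$ shows that $W_{\tau,c}$ is at distance less than $n$ from $n(\lambda\ln X_{\tau,c}+2c)$, and likewise for $c'$. Hence

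$$\frac{W_{\tau,c'}-W_{\tau,c}}{n}>\lambda\ln\frac{X_{\tau,c'}}{X_{\tau,c}}+2(c'-c)-2.$$

If the scores are equal, then $c'>c$ and the right side is nonnegative. Otherwise, by (1), their ratio is $a/b$ for integers $1\le b<a\le s^{2n}$. Then $\ln(a/b)\ge1-b/a\ge s^{-2n}$, so the right side is at least $2m+2(1-m)-2=0$.

Now suppose that $X_{\tau,c}=0$. One term of $W_{\tau,c}$ is $-Z_c=-2nZ_{c+1}$, and the others are at most $B\le Z_{c+1}$. Thus $W_{\tau,c}<-nZ_{c+1}$. Since $c\prec_\tau c'$, either $X_{\tau,c'}>0$ or $c'>c$. In both cases every term of $W_{\tau,c'}$ is at least $-Z_{c+1}$, so $W_{\tau,c'}\ge-nZ_{c+1}$. □

### 6.2 Step 2: The synthetic table

Put

$$H=n\max_{i,t,c}|w^i_{t,c}|,\qquad\epsilon=\frac{1-1/\rho}{mn},\qquad M=\left\lceil\frac{10H^2}{\epsilon}\right\rceil.$$

The weights are not all zero by Statement 4, so $H\ge1$. Also $|W_{\tau,c}|\le H$ and $M-H\ge9H^2/\epsilon\ge9H^2$.

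**The synthetic table contains exactly $M+W_{\tau,c}$ copies of each row $(\tau,c)$.**

Its counts can be found without listing its rows. Let $\bar w^i_c$ be the mean of $w^i_{t,c}$ over $t\in A_i$, and put

$$u^i_{t,c}=w^i_{t,c}-\bar w^i_c,\qquad y_c=M+\sum_i\bar w^i_c.$$

Then $M+W_{\tau,c}=y_c+\sum_iu^i_{t_i,c}$ and $\sum_tu^i_{t,c}=0$. Adding up multiplicities gives

$$\mathbb P_c=|\Omega|\,y_c,\qquad\mathbb N^i_{t,c}=\frac{|\Omega|}{|A_i|}\,\big(y_c+u^i_{t,c}\big).\tag{5}$$

We publish these numbers. They are positive integers because they count rows of a table in which every possible row occurs.

**STATEMENT 5 (THE SCORES TRACK THE MULTIPLICITIES).** *For all $\tau$ and $c$,*

$$\big|\mathbb X_{\tau,c}-(M+W_{\tau,c})\big|<\tfrac12.$$

PROOF. Substituting (5) in (1) gives

$$\mathbb X_{\tau,c}=y_c\prod_{i=1}^n\Big(1+\frac{u^i_{t_i,c}}{y_c}\Big).$$

In the expansion of this product, the terms of degree zero and one in the $u$'s add up to $M+W_{\tau,c}$. We have $|u^i_{t,c}|\le2H/n$ and $y_c\ge M-H\ge9H^2$. Put $x=2H/y_c\le1$. The remaining terms have total absolute value at most

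$$y_c\big((1+x/n)^n-1-x\big)\le y_c(e^x-1-x)\le y_cx^2=\frac{4H^2}{y_c}\le\frac49.\qquad\square$$

### 6.3 Proof of Theorem 3

**Equivalence.** If $c\prec_\tau c'$, then $W_{\tau,c'}\ge W_{\tau,c}+1$ by Statement 4 and integrality. Statement 5 gives $\mathbb X_{\tau,c'}>\mathbb X_{\tau,c}$. The two total orders therefore agree.

**Bounded ratios.** Corresponding counts of two classes are sums of equally many multiplicities, all in $[M-H,M+H]$. Their ratio is at most $1+2H/(M-H)\le1+\epsilon$. Moreover, $(1+\epsilon)^n\le e^{1-1/\rho}\le\rho$.

**Privacy.** By Statement 5, all new scores lie in $[M-2H,M+2H]$. For every quasi-identifier and every class, Lemma 2 gives

$$p_c\ge\frac{M-2H}{m(M+3H)}\ge\frac{1-5H/M}{m}\ge\frac{1-\epsilon}{m}.$$

Since the $p_c$ sum to 1, each is also at most $(1-\epsilon)/m+\epsilon$. Using $m\epsilon\le1-1/\rho$ and $1-\epsilon>1/\rho$, we obtain

$$\frac{p_c}{p_{c'}}\le1+\frac{m\epsilon}{1-\epsilon}<\rho.$$

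Lemma 1 now excludes breaches.

**Cost.** The numbers $\lambda$, $|\Omega|$ and $Z_c$ take $O(n+m)$ multiplications. The weights, their maxima and means, and the counts (5) take a constant number of steps per input count. The individual values $W_{\tau,c}$ are never computed.

From (4), $B\le\lambda n\ln s+2m+2$. Also $H\le nB(2n)^m$, so $\log H=O(n\log s+m\log(2n))$. Every output count is at most $|\Omega|(M+H)$, which gives the stated length. Logarithms with absolute error below $1/(4n\lambda)$ determine (4) with error below $1/2$, which gives the stated precision. □

## 7. NON-UNIFORM PRIOR DISTRIBUTIONS

Suppose now that Bob's prior on labels is a strictly positive distribution $\mathcal F$ known to the publisher. In [5], this is modeled by dividing each label into equally likely sub-labels, in number proportional to $\mathcal F(c)$. A table then has prior weight proportional to $\prod_c\mathcal F(c)^{P_c}$. This weight is constant on $S$, so the posterior is still (2).

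**DEFINITION 3 ($r$-CLOSENESS).** *For $r>1$, a viewset is $r$-close to $\mathcal F$ if, for every quasi-identifier value and every nonempty $Q\subseteq C$,*

$$\frac1r\le\frac{\sum_{c\in Q}p_c}{\sum_{c\in Q}\mathcal F(c)}\le r.$$

**COROLLARY 6.** *Let $r_0=\max_c\max\{m\mathcal F(c),\,1/(m\mathcal F(c))\}$, and let $r>r_0$. For any rational $\rho$ with $1<\rho\le r/r_0$, the viewset of Theorem 3 is $r$-close to $\mathcal F$.*

PROOF. The $p_c$ have mean $1/m$, so $\rho$-safety gives $1/\rho\le mp_c\le\rho$. Also $1/r_0\le m\mathcal F(c)\le r_0$. Hence $\mathcal F(c)/r\le p_c\le r\mathcal F(c)$. Sum over $c\in Q$. □

This covers the sufficient condition of [5, Statement 14]. There $\mathcal F$ is proportional to positive integers $F_c$ with maximum $\tilde F$. The hypothesis is that, for a sufficiently large $\theta>0$,

$$\log\tilde F<\frac{\log r}{2n^2+3n}\cdot\frac{\theta\log S_M-\log\tilde F}{\theta\log R+\log\tilde F}.$$

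Here $S_M$ is the ratio of the two largest counts, and $R$ is the ratio of the largest count to the smallest after zeros are removed. Since $S_M\le R$, the last fraction is at most 1. The hypothesis therefore forces $r>\tilde F^{\,2n^2+3n}$.

On the other hand, $m\mathcal F(c)$ is $F_c$ divided by the mean of $F_1,\dots,F_m$, and both of these lie in $[1,\tilde F]$. Thus $r_0\le\tilde F$, and Corollary 6 applies as soon as $r>\tilde F$. This threshold depends neither on the counts nor on the number of attributes.

## 8. CONCLUSION

The theorem of Mozafari and Zaniolo follows from two facts about a table whose multiplicities are a large constant plus an additive integer score. Its NBC recovers the multiplicities to within $1/2$, and its random-worlds posterior is nearly uniform. Choosing that one constant large enough secures both accuracy and privacy.

The table may have exponentially many rows, so it is meant to be published through its counts, which have polynomial length. The guarantee is specific to the attack model of [5]. It does not cover an attacker who recognizes the counts as synthetic and draws inferences from the predictions, which every equivalent classifier reveals.

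## 9. REFERENCES

[1] H. Chan and A. Darwiche. Reasoning about Bayesian network classifiers. In *UAI*, 2003. arXiv:1212.2470.

[2] D. de Caen. A lower bound on the probability of a union. *Discrete Mathematics*, 169, 1997.

[3] A. Evfimievski, J. Gehrke, and R. Srikant. Limiting privacy breaches in privacy preserving data mining. In *PODS*, 2003.

[4] D. J. Martin, D. Kifer, A. Machanavajjhala, J. Gehrke, and J. Y. Halpern. Worst-case background knowledge for privacy-preserving data publishing. In *ICDE*, 2007. arXiv:0705.2787.

[5] B. Mozafari and C. Zaniolo. Publishing naive Bayesian classifiers: Privacy without accuracy loss. *PVLDB*, 2, 2009. doi:10.14778/1687627.1687759.

[6] M. A. Peot. Geometric implications of the naive Bayes assumption. In *UAI*, 1996. arXiv:1302.3594.

[7] S. M. Ross. *Probability Models for Computer Science*. Academic Press, 2002.

[8] G. Varando, C. Bielza, and P. Larrañaga. Decision boundary for discrete Bayesian network classifiers. *Journal of Machine Learning Research*, 16:2725–2749, 2015.
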